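# A SHORT PROOF OF THE TANG–GAO LAGRANGIAN MULTIPLIER THEOREM FOR NEARLY (C,ε)-SUBCONVEXLIKE SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the Lagrangian multiplier theorem of Tang and Gao for $(C,\varepsilon)$-Benson proper efficient elements. It rests on one elementary lemma and one strict separation of convex sets. We assume that the objective–constraint pair is nearly subconvexlike at the given element, that Slater's condition holds, and that the cone generated by $C$ has a weakly compact base. This yields scalar multipliers. As in the original theorem, an operator multiplier follows when $C$ has interior points and the constraint map contains zero at the given point. The original distinction between compact and weakly compact bases disappears, and so does the hypothesis $0\in \operatorname{cl}C(\varepsilon)$.

**Key words:** *$(C,\varepsilon)$-Benson proper efficiency, near subconvexlikeness, Lagrangian multipliers, strict separation*

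**Mathematics Subject Classification:** *90C29*

## 1 Introduction

Multiplier rules in vector optimization usually come from separating convex sets, and much work has gone into reducing the convexity they require. Near cone-subconvexlikeness [12] asks only that one closed cone built from the data be convex. Under assumptions of this kind, Sach [10] and Qiu [8] studied Benson proper efficiency, while Gutiérrez, Huerga and Novo [6] and Gao, Yang, Yang and Yan [4] treated approximate solutions. Tang and Gao [11] then proved a scalarization theorem and, as their main result, a Lagrangian multiplier theorem for $(C,\varepsilon)$-Benson proper efficient elements [11, Theorems 4.6 and 4.8]. For the relation of these theorems to the earlier ones we rely on [11, Remarks 4.7 and 4.9].

The proof in [11], the only one we know in that generality, separates twice. The cone separation theorem of Dauer and Saleh [2] first enlarges the ordering cone. A hyperplane separation in the product space follows, and then a vanishing objective multiplier has to be ruled out. When the base of the ordering cone is only weakly compact, the first step needs a further convexity theorem for the strictly feasible set. That theorem depends on the characterizations in [11, Section 3] and brings in the hypothesis $0\in\operatorname{cl}C(\varepsilon)$.

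Is the enlargement needed at all? We show that it is not. If $B$ is a weakly compact base of the ordering cone, Slater's condition and proper efficiency force $(-B)\times\{0\}$ to miss the very cone that is assumed convex. One strict separation of these two sets gives both multipliers, and the objective multiplier is automatically strictly positive.

The ingredients have a history. Separating a closed convex cone from a compact base is classical; see Klee [7] and, for proper efficiency, Borwein [1]. For scalar problems, the idea that normal multipliers exist when a closed conic hull of the image avoids the objective axis belongs to image space analysis; see Giannessi [5] and Dien, Mastroeni, Pappalardo and Quang [3]. Perturbing by a Slater point is a standard device, and the rank-one operator in Section 4 is the one used in [11]. Our contribution is to combine these into a direct proof.

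Section 2 fixes the notation, Section 3 contains the lemma, and Section 4 proves the two theorems.

## 2 Preliminaries

Let $X$ be a real linear space, and let $Y$ and $Z$ be real Hausdorff locally convex spaces with duals $Y^*$ and $Z^*$. For a nonempty subset $S$ of $Y$ we write

$$\operatorname{cone}S=\{\lambda s:\lambda\ge0,\ s\in S\},\qquad \sigma_S(y^*)=\sup_{s\in S}\langle y^*,s\rangle,$$

$$S^+=\{y^*\in Y^*:\langle y^*,s\rangle\ge0\ \ \forall s\in S\},\qquad S^{+i}=\{y^*\in Y^*:\langle y^*,s\rangle>0\ \ \forall s\in S\setminus\{0\}\},$$

and likewise in other spaces. The closure of $\operatorname{cone}S$ is $\operatorname{clcone}S$. A *base* of a cone is a convex set $B$ with $0\notin B$ such that the cone equals $\operatorname{cone}B$.

Fix a nonempty set $C\subseteq Y$ and a number $\varepsilon\ge0$. Put

$$C(\varepsilon)=\varepsilon C\quad(\varepsilon>0),\qquad C(0)=\bigcup_{t>0}tC,\qquad K=C(0)\cup\{0\}=\operatorname{cone}C.$$

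In [11] the set $C$ is convex and *co-radiant*, meaning that $\alpha C\subseteq C$ for $\alpha>1$. We shall use neither property.

Let $A\subseteq X$ be nonempty, let $D\subseteq Z$ be a convex cone containing $0$, and let $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ have nonempty values on $A$. The problem under study is

$$(VP)\qquad \min_{x\in V}F(x),\qquad V=\{x\in A:G(x)\cap(-D)\neq\emptyset\}.$$

*Slater's condition* says that $G(x)\cap(-\operatorname{int}D)\ne\emptyset$ for some $x\in A$.

Throughout, $\bar x\in V$ and $\bar y\in F(\bar x)$ are fixed, and

$$M=\operatorname{clcone}\big(F(V)-\bar y+C(\varepsilon)\big),$$

$$E=\bigcup_{x\in A}\big(F(x)-\bar y+C(\varepsilon)\big)\times\big(G(x)+D\big),\qquad Q=\operatorname{clcone}E.$$

**Definition 2.1** ([4, 11]). The pair $(\bar x,\bar y)$ is a *$(C,\varepsilon)$-Benson proper efficient element* of $(VP)$ if $M\cap(-C(\varepsilon))\subseteq\{0\}$.

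The set $M$ is a cone, and every nonzero element of $K$ has a positive multiple in $C(\varepsilon)$. Hence this condition implies

$$M\cap(-K)=\{0\}.\tag{2.1}$$

**Definition 2.2** ([6, 11]). The map $(F-\bar y)\times G$ is *nearly $((C,\varepsilon)\times D)$-subconvexlike* on $A$ if $Q$ is convex.

The only result we quote is the Hahn–Banach strict separation theorem, applied in the weak topology.

**Lemma 2.3** ([9, Theorems 3.4(b) and 3.12]). *Let $S_1$ and $S_2$ be disjoint nonempty convex subsets of a real Hausdorff locally convex space, with $S_1$ weakly compact and $S_2$ closed. Then some continuous linear functional $f$ satisfies $\sup_{S_1}f<\inf_{S_2}f$.*

## 3 A Property of Nearly (C,ε)-Subconvexlike Maps

The cone $Q$ is built from all points of $A$, whereas $M$ involves only feasible points. The next lemma links them.

**Lemma 3.1.** *Suppose that $Q$ is convex and Slater's condition holds. If $(v,0)\in Q$, then $v\in M$.*

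*Proof.* Let $U=Y\times(-\operatorname{int}D)$. A point of $U\cap\operatorname{cone}E$ has the form $\lambda(y-\bar y+q,\ z+d)$ with $\lambda\ge0$, $x\in A$, $y\in F(x)$, $z\in G(x)$, $q\in C(\varepsilon)$ and $d\in D$. If $\lambda>0$, then $z\in -D-d\subseteq-D$, so $x\in V$ and the first coordinate lies in $M$. If $\lambda=0$, the first coordinate is $0\in M$. Since $U$ is open and $M$ is closed,

$$U\cap Q\subseteq\operatorname{cl}(U\cap\operatorname{cone}E)\subseteq M\times Z.\tag{3.1}$$

Slater's condition provides a point $(v_0,z_0)\in U\cap E$. As $Q$ is a convex cone,

$$(v,0)+t(v_0,z_0)\in U\cap Q\qquad\text{for all }t>0.$$

By (3.1), $v+tv_0\in M$. Letting $t\downarrow0$ gives $v\in M$. □

**Remark 3.2.** The observation behind (3.1), that a second coordinate in $-\operatorname{int}D$ forces feasibility, also occurs in the proof of [11, Theorem 4.3], which extends [10, Lemma 4.4]. There it serves to show that a cone in $Y$ is convex. Here no such convexity is needed, because the separation takes place in $Y\times Z$.

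## 4 Lagrangian Multiplier Theorem for (C,ε)-Benson Proper Efficient Elements

We begin with scalar multipliers.

**Theorem 4.1.** *Assume that*

(I) *$(F-\bar y)\times G$ is nearly $((C,\varepsilon)\times D)$-subconvexlike on $A$;*

(II) *$K=C(0)\cup\{0\}$ has a weakly compact base;*

(III) *Slater's condition holds.*

*If $(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of $(VP)$, then there exist $y^*\in C^{+i}$ and $z^*\in D^+$ such that*

$$\langle y^*,y-\bar y+q\rangle+\langle z^*,z\rangle\ge0\qquad\forall x\in A,\ y\in F(x),\ z\in G(x),\ q\in C(\varepsilon),\tag{4.1}$$

$$\varepsilon\sigma_{-C}(y^*)\le\langle z^*,\bar z\rangle\le0\qquad\forall\bar z\in G(\bar x)\cap(-D).\tag{4.2}$$

*Proof.* Let $B$ be a weakly compact base of $K$. By (2.1), $-B$ misses $M$. By Lemma 3.1, the weakly compact convex set $(-B)\times\{0\}$ therefore misses the closed convex cone $Q$. Lemma 2.3 gives $(y^*,z^*)\in Y^*\times Z^*$ with

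$$\sup_{b\in B}\langle y^*,-b\rangle<\inf_{(v,w)\in Q}\big(\langle y^*,v\rangle+\langle z^*,w\rangle\big)=0.$$

The infimum is zero because it is finite and $Q$ is a cone. Thus $y^*$ is positive on $B$, hence on $K\setminus\{0\}$, and so $y^*\in C^{+i}$.

Since $(y^*,z^*)$ is nonnegative on $E$, inequality (4.1) holds with $z+d$ in place of $z$, for every $d\in D$. Taking $d=0$ gives (4.1). Replacing $d$ by $td$ and letting $t\to\infty$ gives $z^*\in D^+$.

For $\bar z\in G(\bar x)\cap(-D)$, put $(x,y,z)=(\bar x,\bar y,\bar z)$ in (4.1) to obtain

$$-\langle y^*,q\rangle\le\langle z^*,\bar z\rangle\le0\qquad\forall q\in C(\varepsilon).\tag{4.3}$$

The supremum of the left side over $C(\varepsilon)$ is $\varepsilon\sigma_{-C}(y^*)$. This includes the case $\varepsilon=0$, since $y^*\ge0$ on $C$ makes that supremum zero and $\sigma_{-C}(y^*)$ finite. Hence (4.2) holds. □

Let $L_+(Z,Y)$ be the set of continuous linear operators $T:Z\to Y$ with $T(D)\subseteq K$. We can now prove the main theorem.

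**Theorem 4.2.** *Assume* (I)–(III) *of Theorem 4.1, and let $\operatorname{int}C\ne\emptyset$. If $(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of $(VP)$ and $0\in G(\bar x)$, then there exist $T\in L_+(Z,Y)$, $\bar p\in\operatorname{int}C(0)$ and $y^*\in C^{+i}$ such that*

$$T\big(G(\bar x)\cap(-D)\big)\subseteq\big([\varepsilon\sigma_{-C}(y^*),0]\,\bar p\big)\setminus\big(-\operatorname{int}C(\varepsilon)\big),\tag{4.4}$$

*and $(\bar x,\bar y)$ is a $(C,\varepsilon)$-Benson proper efficient element of*

$$(UVP)\qquad\min_{x\in A}\ F(x)+T(G(x)).$$

*Proof.* Take $(y^*,z^*)$ from Theorem 4.1. By (II), $Y\neq\{0\}$, so $\operatorname{int}C$ contains a point $p\ne0$. Set

$$\bar p=\frac{p}{\langle y^*,p\rangle}\in\operatorname{int}C(0),\qquad Tz=\langle z^*,z\rangle\,\bar p.$$

Then $T\in L_+(Z,Y)$ and $y^*\circ T=z^*$.

Let $\bar z\in G(\bar x)\cap(-D)$. By (4.2), $T\bar z\in[\varepsilon\sigma_{-C}(y^*),0]\bar p$. If $-T\bar z$ were interior to $C(\varepsilon)$, then $q=-T\bar z-t\bar p$ would lie in $C(\varepsilon)$ for small $t>0$. This would give $-\langle y^*,q\rangle=\langle z^*,\bar z\rangle+t$, contrary to (4.3). So (4.4) holds.

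Finally, write $H(x)=F(x)+T(G(x))$. Since $0\in G(\bar x)$, we have $\bar y\in H(\bar x)$. By (4.1), $y^*$ is nonnegative on $H(A)-\bar y+C(\varepsilon)$, hence on its closed conic hull. It is negative at every nonzero point of $-C(\varepsilon)$. Therefore

$$\operatorname{clcone}\big(H(A)-\bar y+C(\varepsilon)\big)\cap(-C(\varepsilon))\subseteq\{0\},$$

which is the required proper efficiency. □

**Remark 4.3.** (i) Theorem 4.2 contains [11, Theorem 4.8] in full. That theorem has the same conclusion, and it assumes in addition that $C$ is convex and co-radiant and that $D$ is closed and proper. In place of (II), it requires either that $K$ have a compact base, or that $K$ have a weakly compact base and $0\in\operatorname{cl}C(\varepsilon)$. Each alternative implies (II).

(ii) In the same way, Theorem 4.1 contains [11, Theorem 4.6]. There (4.1) is written with $\varepsilon c$, $c\in C$, in place of $q$. For $\varepsilon>0$ the two forms coincide. For $\varepsilon=0$, take $q=tc$ in (4.1) and let $t\downarrow0$.

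(iii) We have read two misprints in [11] in the intended way. The cone $D$ lies in $Z$, not in $Y$. Also, condition (IV) of [11, Theorem 4.8] means that the strictly feasible set is nonempty, as stated in [11, Theorem 4.6], on which its proof depends. Example 4.2 shows that this cannot be omitted.

The following example satisfies our hypotheses but neither alternative in Remark 4.3(i).

**Example 4.1.** Let $X=Y=A=\mathbb R\times\ell^2$, $Z=\mathbb R$, $D=\mathbb R_+$ and $\varepsilon>0$. Put

$$C=\{(t,u):t\ge\max(1,\|u\|)\},\qquad F(t,u)=\{(t,u)\},\qquad G(t,u)=\{\|u\|-t\},$$

and $\bar x=\bar y=0$. Then $V=K=\{(t,u):t\ge\|u\|\}$, and $K$ has the weakly compact base $\{(1,u):\|u\|\le1\}$. The set $E$ is convex, Slater's condition holds at $(1,0)$, $\operatorname{int}C\neq\emptyset$ and $0\in G(\bar x)$. Since $M\subseteq K$ and $K\cap(-K)=\{0\}$, the pair $(\bar x,\bar y)$ is $(C,\varepsilon)$-Benson proper efficient. So Theorem 4.2 applies.

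However, $0\notin\operatorname{cl}C(\varepsilon)$, and $K$ has no compact base. Indeed, any base contains points $t_n(1,e_n)$ with $t_n>0$, where $(e_n)$ is the standard orthonormal basis. A norm convergent subsequence of these points must tend to $0$, which lies in no base.

**Example 4.2.** Let $X=Y=Z=A=\mathbb R$, $D=\mathbb R_+$, $C=(0,\infty)$, $F(x)=\{x\}$, $G(x)=\{x^2\}$ and $\bar x=\bar y=0$. For every $\varepsilon\geq0$, all hypotheses of Theorem 4.2 hold except Slater's condition. For any operator $Tz=\tau z$, we have $x+\tau x^2<0$ when $x<0$ is close to $0$. Thus $H(A)+C(\varepsilon)$ contains a negative number, and $(0,0)$ is not a $(C,\varepsilon)$-Benson proper efficient element of $(UVP)$.
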